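\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AK}{\mathcal{A}}
\newcommand{\Fan}{\mathcal{F}}
\newcommand{\Gau}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{What Are the Best Successor Features at Finite Temperature?}
\author{Claude}
\date{Autonomous unpublished manuscript}

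\begin{document}
\maketitle

\begin{abstract}
Successor features adapt to a new reinforcement learning task by projecting
its reward onto $d$ base features. Ollivier identified the best base
features when policies are tied to a reference policy by a KL penalty of
weight $T\to\infty$. Up to an error $O(1/T^2)$, they are the top
eigenfunctions of the advantage kernel of the reference policy.

For Gaussian rewards, we remove the assumption that $T$ is large. In every
finite environment and for every $T>0$, the right operator is a
self-consistent average of the advantage kernels of optimal policies. If it
has a spectral gap at rank $d$, its top $d$ eigenfunctions are
\emph{exactly} optimal. With or without a gap, and with ties suitably
broken, its top $d+1$ eigenfunctions do at least as well as any $d$
features. In the unregularized limit, $d$ of them obtain a fraction
$1-1/(4d)$ of the optimal gain. The proof rests on a sharp comparison
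between Gaussian vectors and projections onto random subspaces.

We also find where the kernel of the reference policy stops being
sufficient. With $N$ equally likely state-actions, its eigenfunctions are
near-optimal for $T\gg\sqrt{N\log N}$. For $T\le N^{1/2-\eps}$ they can
lose almost all of the gain, and it is NP-hard to obtain any constant
fraction of it.
\end{abstract}

\section{Introduction and Related Work}

In zero-shot reinforcement learning, an agent is trained without rewards
and must act as soon as a reward is revealed. Successor features (SFs)
\cite{sf,usf} summarize the reward by its projection onto a few base
features, and apply a policy trained in advance for that projection. The
rest of the reward is lost, and experiments show that performance varies
widely with the features \cite{zeroshot}.

Ollivier \cite{best} asked which features maximize the expected return on
random downstream tasks. He answered the question for policies that pay a
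Kullback--Leibler penalty, with a large weight $T$ called the temperature,
for leaving a reference policy $\pi_0$. Up to $O(1/T^2)$, the best features
are the top eigenfunctions of the \emph{advantage kernel} $\AK_{\pi_0}$,
whose quadratic form is the squared norm of the advantage function of a
reward. We call them the \emph{reference features}. The range of validity
of this approximation was left open.

Other results do not settle the case of finite $T$. The companion paper
\cite{loss} determines the best policies for given features at $T=0$,
proposes gradient methods for the features, and observes that optimal
features can be narrow. Tang et al.\ \cite{suaf} find the best low-rank
approximation of the delayed part of the advantage function of a fixed
policy, and give conditions under which it improves that policy. One-step
forward-backward representations \cite{onestep} also fix the policy.
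Chandrasekar and Machado \cite{keyboard} bound the value error of Laplacian
features. We know of no earlier spectral characterization of the features
that maximize the return at finite temperature.

\bigskip

We give one for Gaussian rewards. At finite temperature the agent moves
away from $\pi_0$, and the advantage kernel has to be averaged over the
policies it uses. These policies depend on the features, so the eigenvalue
problem becomes self-consistent. Apart from this change, the rule of taking
top eigenfunctions holds at all temperatures, at the price of at most one
extra feature.

\paragraph{Overview of results.}
Let $J(\phi)$ be the expected gain in regularized return over $\pi_0$
obtained with features $\phi$, and let $J_d^\star$ be its maximum over $d$
features. Rewards are Gaussian unless stated otherwise.

\begin{itemize}
\item Our main result is Theorem~\ref{thm:main}. For every $T>0$, it
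provides an averaged advantage kernel, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$, and orthonormal eigenfunctions such that
\[
J(\text{top }d)\ge J_d^\star-\frac{\lambda_d}{4T(1-\gamma)},
\qquad
J(\text{top }d+1)\ge J_d^\star .
\]
Here $\gamma$ is the discount factor. If $\lambda_d>\lambda_{d+1}$, the
loss is zero. No bound on the number of states, the horizon or the coverage
of $\pi_0$ is needed.

\item Without regularization, the top $d$ eigenfunctions of a limit of
these kernels achieve at least $(1-\frac1{4d})J_d^\star$
(Corollary~\ref{cor:zero}).

\item If $\AK_{\pi_0}$ has a spectral gap and $T$ is large, an iteration
started at the reference features converges to the exact optimum. The
error after $j$ steps is $O(1/T^{4j+5})$. For the two sparse reward models
of \cite{best}, we improve the error of the reference features from
$O(1/T^2)$ to $O(1/T^3)$ (Proposition~\ref{prop:large}).

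\item Let $1/N$ be the smallest stationary probability of a state-action.
Up to logarithms, the reference features are guaranteed to work exactly
down to $T=\sqrt N$ (Proposition~\ref{prop:threshold}). For
$T\le N^{1/2-\eps}$, no efficient method obtains a constant fraction of
$J_d^\star$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\paragraph{Comparison with other relaxations of subspace problems.}
We relax the set of rank-$d$ projectors to its convex hull, the Fantope
\cite{ow,fantope}. This is a standard step. In Hartree--Fock theory it
leads in the same way to a self-consistent eigenvalue problem \cite{lieb}.
The difficulty is to return to a projector. In fair PCA, one extra
dimension suffices for two groups \cite{fair}, while the number used in
\cite{multi} grows with the number of groups. Our objective does not
reduce to a few linear functions of the projector. We show that one extra
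dimension suffices for the Gaussian mean of every convex function at once
(Theorem~\ref{thm:convex}). The proof uses an exact relation between random
subspaces and ridge shrinkage. An approximate relation of this kind, for
the mean of a random projector, is known in sketching \cite{sketch}.

\paragraph{Limitations and perspectives.}
The averaged kernel is defined through an optimization problem that is not
concave in general. We do not compute it efficiently at low temperature,
and Theorem~\ref{thm:hard} shows that no description of near-optimal
features can be efficiently computable in all environments. Finding natural
classes of environments where this can be done is an open problem.

The main theorem concerns Gaussian rewards. The agreement between reward
models found in \cite{best} does not hold exactly at finite temperature
(Proposition~\ref{prop:priors}), and we do not identify the best features
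for sparse rewards at low temperature. Finally, we assume that policies are
trained exactly and that the task encoding is linear.

\section{Preliminaries: Notation, Regularized Return, Successor Features}

\subsection{Setup and Notation}

\paragraph{Environment.}
We use the setting of \cite{best}. The state and action sets $S$ and $A$
are finite, the transition kernel is $P$, and $0<\gamma<1$. The reference
policy $\pi_0$ has a stationary distribution $\rho>0$ on $S\times A$, with
state marginal $\rho_S$. We set $N:=1/\min\rho$, so that
$N\ge\#S\,\#A$.

Rewards are elements of $L^2(\rho)$. Inner products, norms, gradients and
orthogonal projectors refer to this space. For operators, $\norm{\cdot}$ is
the Hilbert--Schmidt norm. We write $g$ for a standard Gaussian vector and
$\Gau(0,X)$ for the law of $X^{1/2}g$. A \emph{choice of top $k$
eigenfunctions} of a self-adjoint operator is an orthonormal family of
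eigenfunctions for its $k$ largest eigenvalues, counted with multiplicity.
Throughout, $1\le d<\#S\,\#A$.

\paragraph{Occupation measures, advantage kernels.}
For a policy $\pi$, let
\[
\mu_\pi(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho_S,\pi),
\qquad
u_\pi(s,a):=\frac{\mu_\pi(s)\pi(a|s)}{\rho(s,a)} .
\]
Thus $u_{\pi_0}$ is the constant function $\one$. Let $Q^\pi_r$, $V^\pi_r$
and $A^\pi_r=Q^\pi_r-V^\pi_r$ be the ordinary $Q$-function, value function
and advantage function of $\pi$ for the reward $r$. The \emph{advantage
kernel} of $\pi$ is the positive semidefinite operator $\AK_\pi$ defined by
\[
\ip{r}{\AK_\pi r}:=\E_{s\sim\mu_\pi,\,a\sim\pi(s)}\,[A^\pi_r(s,a)^2].
\]
For $\pi=\pi_0$ this is the operator written
$\diag(\rho)^{-1}\AK_{\pi_0}$ in \cite{best}. The reference features
$\phi^0$ are any choice of its top $d$ eigenfunctions.

\subsection{Regularized Return and Successor Features}

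For $T\ge0$, the regularized return $G^\pi_r$ is the expected discounted
sum of $r(s_t,a_t)-T\KL(\pi(s_t)\,\|\,\pi_0(s_t))$ under $\pi$, with
$s_0\sim\rho_S$. Hence
\begin{equation}
\label{eq:gain}
(1-\gamma)(G^\pi_r-G^{\pi_0}_r)
=\ip{r}{u_\pi-\one}-T\,\E_{s\sim\mu_\pi}\KL(\pi(s)\,\|\,\pi_0(s)).
\end{equation}
The divergence is always at most $\log N$. The best gain
\[
F(r):=\max_\pi\,(G^\pi_r-G^{\pi_0}_r)
\]
is a nonnegative, convex, Lipschitz function of $r$. We write $F_T$ when
the temperature varies.

Let $\pi_r$ be a maximizing policy. For $T>0$, it is given by the soft
Bellman equation \cite{regmdp}: the optimal regularized value function $V$
is the unique solution of the first equation below, and
\begin{equation}
\label{eq:soft}
V(s)=T\log\E_{a\sim\pi_0(s)}\,e^{(r+\gamma PV)(s,a)/T},
\qquad
\pi_r=\pi_0\,e^{(r+\gamma PV-V)/T}.
\end{equation}

\begin{defi}[Gain of a set of features]
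Let $\Pi$ be the orthogonal projector onto the span of the features $\phi$.
Given a reward $r$, SFs apply the policy $\pi_{\Pi r}$. For a random
reward, their gain is
\[
J(\phi):=\E_r\,[G^{\pi_{\Pi r}}_r-G^{\pi_0}_r].
\]
We let $J_d^\star$ be its supremum over $d$ linearly independent features.
\end{defi}

These are universal SFs \cite{usf} with regularization. In \cite{best},
$\pi_{\Pi r}$ is replaced by the policy proportional to
$\pi_0\exp(Q^{\pi_0}_{\Pi r}/T)$, which agrees with it to first order in
$1/T$. For Gaussian rewards, neither this rule nor any other improves on
$\pi_{\Pi r}$, as we recall next.

\section{Reward Models for Downstream Tasks}
\label{sec:models}

\paragraph{Gaussian rewards.}
Here $r\sim\Gau(0,\Id)$, the white noise on $L^2(\rho)$. This is our
default model.

It is useful to allow any task encoding $z$ such that $(r,z)$ is a centered
Gaussian vector. The posterior mean $\hat r=\E[r|z]$ then has law
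$\Gau(0,X)$ with $0\preceq X\preceq\Id$. Since \eqref{eq:gain} is affine in
$r$, a policy chosen from $z$ has the same expected gain on $r$ as on
$\hat r$. So the best choice is $\pi_{\hat r}$, as observed in \cite{loss}
for $T=0$, and its expected gain is
\[
W(X):=\E_{\xi\sim\Gau(0,X)}\,F(\xi).
\]
For SFs we have $\hat r=\Pi r$, so that $J(\phi)=W(\Pi)$. By Jensen's
inequality, $W$ is nondecreasing for the order $\preceq$.

We call $\Tr X$ the \emph{effective dimension} of the encoding. For
instance, if $z$ is a linear function $Lr$ of any dimension plus standard
Gaussian noise, then $X=L^*L(\Id+L^*L)^{-1}$, and $\Tr X$ is the usual
effective dimension of ridge regression. For real $t$, set
\[
\Fan_t:=\{X:\ 0\preceq X\preceq\Id,\ \Tr X=t\},
\qquad
W_t^\star:=\max_{\Fan_t}W .
\]
The Fantope $\Fan_d$ contains the rank-$d$ projectors, so
$J_d^\star\le W_d^\star$.

\paragraph{Sparse rewards.}
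For a state-action $x$, let $\delta_x$ equal $1/\rho(x)$ at $x$ and $0$
elsewhere. The \emph{goal-reaching} model of \cite{best} is $r=\delta_x$
with $x\sim\rho$. The \emph{scattered} model is a sum of a Poisson number
of independent such rewards, with i.i.d.\ weights. We assume that the
weights have a finite third absolute moment and are not identically zero.
It is shown in \cite{best} that in both models
\begin{equation}
\label{eq:moment}
\E\,\ip{r}{h}^2=c\,\norm h^2+c'\ip{\one}{h}^2\qquad\text{for all }h,
\end{equation}
for some constants $c>0$ and $c'\ge0$. Only these second moments matter at
first order in $1/T$. Higher moments separate the models.

\begin{prop}[The reward models disagree at finite temperature]
\label{prop:priors}
Take one state, four actions, a uniform $\pi_0$, and $d=1$. For every large
enough $T$, no feature is optimal for both the Gaussian and the
goal-reaching models.
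\end{prop}

\section{The Reference Features Can Fail Below Temperature $\sqrt N$}

We first determine how far the result of \cite{best} extends.

\begin{prop}[Range of validity of the reference features]
\label{prop:threshold}
\leavevmode
\begin{enumerate}
\item Let $0<\eps\le1$. In every environment and for every $d$, we have
$J(\phi^0)\ge(1-\eps)J_d^\star$ as soon as
\[
T\ge\frac{100\sqrt{N\log(5N/\eps)}}{\eps\,(1-\gamma)^{3/2}} .
\]
\item For every $d$ and $\gamma$, there are constants $c,C>0$ and
deterministic environments, with uniform $\rho$ and arbitrarily large $N$,
in which the span of $\phi^0$ is unique and
\[
J(\phi^0)\le\frac{C}{\sqrt N}\,J_d^\star
\qquad\text{for all }0\le T\le\frac{c\sqrt N}{\log N}.
\]
\end{enumerate}
\end{prop}

So a fixed temperature, however large, does not make the reference features
good in large environments. Nor can they be replaced by the eigenfunctions
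of another operator that is easy to compute.

\begin{thm}[Hardness below the threshold]
\label{thm:hard}
Fix $d\ge1$, a rational $\gamma\in(0,1)$, $\alpha>0$ and
$0<\eps<1/2$. Let $T\ge0$ be a constant, or more generally any function of
the environment with $T=O(N^{1/2-\eps})$. Unless $\mathrm P=\mathrm{NP}$,
no polynomial-time algorithm takes an environment with uniform ergodic
$\pi_0$ and always returns $d$ rational features with
$J(\phi)\ge\alpha J_d^\star$.
\end{thm}

\section{The Optimal Features at Any Temperature}

The operator that replaces $\AK_{\pi_0}$ is the following.

\begin{defi}[Averaged advantage kernel]
For $T>0$ and $X\succeq0$, let
\[
K(X):=\E_{\xi\sim\Gau(0,X)}\,\AK_{\pi_\xi}.
\]
We call $X\in\Fan_d$ \emph{self-consistent} if it maximizes
$Y\mapsto\Tr(K(X)Y)$ over $\Fan_d$.
\end{defi}

In particular $K(0)=\AK_{\pi_0}$. A projector is self-consistent when its
features are top eigenfunctions of the kernel averaged over their own
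policies.

\begin{prop}[Exact gain of a set of features]
\label{prop:exact}
Let $T>0$ and $X_0,X_1\succeq0$, and put $X_t=(1-t)X_0+tX_1$. Then
\begin{equation}
\label{eq:exact}
W(X_1)-W(X_0)=\frac1{2T(1-\gamma)}\int_0^1\Tr\big(K(X_t)(X_1-X_0)\big)\,dt.
\end{equation}
In particular,
$J(\phi)=\frac1{2T(1-\gamma)}\int_0^1\Tr(K(t\Pi)\,\Pi)\,dt$.
\end{prop}

Replacing $K(t\Pi)$ by $K(0)$ gives the first-order formula of
\cite{best}.\footnote{The statement in \cite{best} has $1/T$ where its
proof gives $1/(2T)$. This has no effect on the optimal features.} We can
now state the main result.

\begin{thm}[Optimal features at any temperature]
\label{thm:main}
Let $T>0$ and let $X$ maximize $W$ over $\Fan_d$. Then $X$ is
self-consistent. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$K(X)$.
\begin{enumerate}
\item If $\lambda_d>\lambda_{d+1}$, then $X$ is the projector onto the top
$d$ eigenfunctions $\phi$ of $K(X)$, and these are exactly optimal:
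$J(\phi)=J_d^\star=W_d^\star$.
\item In all cases, some choice $\phi$ of top $d$ eigenfunctions of $K(X)$
satisfies
\[
J(\phi)\ge W_d^\star-\frac{\lambda_d}{4T(1-\gamma)}
\ge J_d^\star-\frac{\Gamma}{4d},
\]
where
$\Gamma:=\frac1{1-\gamma}\E_{\xi\sim\Gau(0,X)}\ip{\xi}{u_{\pi_\xi}-\one}$
is the gain $W(X)$ before the KL penalty is subtracted.
\item In all cases, some choice $\phi$ of top $d+1$ eigenfunctions of
$K(X)$ satisfies $J(\phi)\ge W_d^\star\ge J_d^\star$.
\end{enumerate}
\end{thm}

The benchmark $W_d^\star$ covers all noisy linear encodings of effective
dimension $d$, whatever their size and whatever policies they use. By
\eqref{eq:exact}, the marginal value of one unit of effective dimension at
$X$ is $\lambda_d/(2T(1-\gamma))$ when $\lambda_d=\lambda_{d+1}$. The loss
in part~2 is therefore the marginal value of half a feature. The proof of
part~2 breaks ties by an explicit random rule.

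The theorem holds with the same proof for any nondegenerate centered
Gaussian reward model. One only has to replace $L^2(\rho)$ by the inner
product for which the model is standard, as in \cite{loss}, when forming
projectors and operators.

We now look at the two ends of the temperature range.

\begin{cor}[Optimal features without regularization]
\label{cor:zero}
Let $X_T$ be a maximizer as in Theorem~\ref{thm:main} at temperature $T$.
The operators $K(X_T)/T$ are bounded. Let $K_0$ be any of their limit
points as $T\to0$. Then, at $T=0$, some choice of top $d$ eigenfunctions of
$K_0$ has gain at least $(1-\frac1{4d})W_d^\star$, and some choice of top
$d+1$ eigenfunctions has gain at least $W_d^\star$.
\end{cor}

\begin{prop}[Optimal features at large temperature]
\label{prop:large}
Fix an environment in which the $d$-th and $(d+1)$-th eigenvalues of
$\AK_{\pi_0}$ differ, and let $T$ be large enough.
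\begin{enumerate}
\item For Gaussian rewards, the optimal span is unique. Let $\Pi_j$ be the
projector onto $\phi^j$, where $\phi^{j+1}$ consists of the top $d$
eigenfunctions of $K(\Pi_j)$. Then $\Pi_j$ converges geometrically to the
optimal projector, and for each $j\ge0$,
\[
J(\phi^j)=J_d^\star-O(1/T^{4j+5}).
\]
\item For goal-reaching and scattered rewards,
$J(\phi^0)=J_d^\star-O(1/T^3)$.
\end{enumerate}
\end{prop}

The reason why so little is lost in passing from $\Fan_d$ to projectors has
nothing to do with Markov decision processes.

\begin{thm}[Gaussian vectors and random subspaces]
\label{thm:convex}
Let $0\preceq X\preceq\Id$ act on a Euclidean space, and let $k$ be an
integer with $\Tr X\le k-\frac12$. There is a random orthogonal projector
$\Pi$ of rank at most $k$, independent of $g$, such that
\[
\E\,h(X^{1/2}g)\le\E\,h(\Pi g)
\]
for every convex Lipschitz function $h$. The range of $\Pi$ contains
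$\ker(\Id-X)$ and is contained in the range of $X$.
\end{thm}

Taking $h=F$ shows that in every environment and for every $T\ge0$,
\[
W^\star_{d-1/2}\le J_d^\star\le W_d^\star .
\]
The constant $\frac12$ in Theorem~\ref{thm:convex} cannot be lowered.
Indeed, let $h$ be the Euclidean norm on $\R^n$ and let $X=(t/n)\Id$. The
left side tends to $\sqrt t$ as $n\to\infty$. The right side is at most the
mean of a $\chi_k$ variable, whose square is $k-\frac12+O(1/k)$.

\section{Proofs}

We begin with the derivatives of $F$. The Hessian formula is a form of the
usual identity between the Hessian of a log-partition function and a Fisher
information.

\begin{lem}
\label{lem:hessian}
For $T>0$, the function $F$ is smooth, its derivatives of each order
$\ge1$ are bounded, and
\[
\nabla F(r)=\frac{u_{\pi_r}-\one}{1-\gamma},
\qquad
\nabla^2F(r)=\frac{\AK_{\pi_r}}{T(1-\gamma)} .
\]
\end{lem}

\begin{proof}
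View $\pi=\pi_r$ as the operator that averages over actions. The Jacobian
with respect to $V$ of the fixed-point equation \eqref{eq:soft} is
$\Id-\gamma\pi P$. It is invertible, so $V$ is smooth in $r$. Denote by a
dot the derivative in a direction $h$. From \eqref{eq:soft},
$\dot V=\pi(h+\gamma P\dot V)$. Therefore
\[
\dot V=V^\pi_h,\qquad \dot\pi(a|s)=\tfrac1T\,\pi(a|s)A^\pi_h(s,a).
\]
Differentiating again,
\[
\ddot V=\dot\pi\,Q^\pi_h+\gamma\pi P\ddot V
=\tfrac1T\,\pi\big[(A^\pi_h)^2\big]+\gamma\pi P\ddot V .
\]
So $\ddot V$ is the value function of $\pi$ for the reward $(A^\pi_h)^2/T$.
Both formulas follow, since $F(r)=\E_{\rho_S}V-\ip r\one/(1-\gamma)$.

Let $Z=(\Id-\gamma\pi P)^{-1}$, so that $\dot Z=\gamma Z\dot\pi PZ$. By
induction, each partial derivative of $F$ is a polynomial in the entries of
$\pi$ and $Z$. These entries are bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
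Let $\xi_0\sim\Gau(0,X_0)$ and $\xi_1\sim\Gau(0,X_1)$ be independent, and
let $\xi_t=\sqrt{1-t}\,\xi_0+\sqrt t\,\xi_1\sim\Gau(0,X_t)$. For a smooth
$f$ with bounded first and second derivatives, Gaussian integration by
parts gives the interpolation formula
\begin{equation}
\label{eq:interp}
\frac{d}{dt}\,\E f(\xi_t)=\tfrac12\,\E\Tr\big(\nabla^2f(\xi_t)(X_1-X_0)\big),
\qquad 0<t<1.
\end{equation}
Take $f=F$, apply Lemma~\ref{lem:hessian}, and integrate. The formula for
$J$ follows because $W(0)=F(0)=0$.
\end{proof}

\paragraph{A random subspace.}
The next two lemmas are the core of the argument. Fix integers $1\le m<n$
and a matrix $B=\diag(b_1,\dots,b_n)$ with $b_i>0$. Write $|\cdot|$ for the
Euclidean norm on $\R^n$. For $\tau\in\R$, set
\[
\sigma_i(\tau):=(1+b_ie^\tau)^{-1/2},
\qquad
U(\tau):=\frac12\sum_{i=1}^n\log(1+b_ie^\tau)-\frac{n-m}2\,\tau .
\]
We have $\sigma_i'=-\frac12\sigma_i(1-\sigma_i^2)$. Hence
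\begin{equation}
\label{eq:U}
U'=\tfrac12\big(m-|\sigma|^2\big),
\qquad
U''=\tfrac12\sum_i\sigma_i^2(1-\sigma_i^2),
\qquad
|\sigma'|^2<\tfrac12U''.
\end{equation}
So $U$ is strictly convex, with limiting slopes $(m-n)/2<0$ and $m/2>0$.

Let $\tau$ be random, with density proportional to $e^{-U}$. Given $\tau$,
draw independently
\[
v_1\sim\Gau\big(0,\diag(\sigma(\tau))^2\big),
\qquad
v_2,\dots,v_m\sim\Gau(0,B^{-1}),
\]
and let $E$ be their span. It has dimension $m$ almost surely.

\begin{lem}
\label{lem:mixture}
Conditionally on $E$, the vector $v_1$ is a standard Gaussian vector of
$E$. Consequently, if $\Pi_E$ is the projector onto $E$ and $g$ is
independent of $(E,\tau)$, then $\Pi_Eg$ and $\diag(\sigma(\tau))\,g$ have
the same law.
\end{lem}

\begin{proof}
The product $\prod_i\sigma_i(\tau)$ in $e^{-U}$ cancels the normalizing
factor of the conditional density of $v_1$. So the density of $v_1$ at
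$v\ne0$ is proportional to
\[
\int_\R e^{(n-m)\tau/2}\,e^{-|v|^2/2-e^\tau|B^{1/2}v|^2/2}\,d\tau
\ \propto\ e^{-|v|^2/2}\,|B^{1/2}v|^{m-n}.
\]
Put $y=B^{1/2}v_1$ and $E'=B^{1/2}E$. The density of $y$ is proportional to
$e^{-|B^{-1/2}y|^2/2}|y|^{m-n}$. The vectors $B^{1/2}v_j$ for $j\ge2$ are
standard Gaussian and independent of $y$. So, given $y$, the space $E'$ is
uniform among the $m$-dimensional subspaces that contain $y$.

Consider two measures on pairs $(y,E')$ with $0\ne y\in E'$. The first
takes $y$ according to $|y|^{m-n}dy$, then $E'\ni y$ uniformly. The second
takes $E'$ uniformly, then $y$ according to Lebesgue measure on $E'$. Both
are invariant under the orthogonal group, which acts transitively on the
pairs with a given $|y|$. Both give $\{|y|\le R\}$ a mass proportional to
$R^m$. Hence they are proportional. (This is a case of the
Blaschke--Petkantschin formula \cite{sw}.)

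It follows that, given $E'$, the density of $y$ on $E'$ is proportional to
$e^{-|B^{-1/2}y|^2/2}$. The linear map $B^{-1/2}\colon E'\to E$ has
constant Jacobian. So, given $E$, the density of $v_1$ on $E$ is
proportional to $e^{-|v|^2/2}$.
\end{proof}

The scales $\sigma_i(\tau)$ fluctuate very little, whatever $n$, $m$ and
$B$ are.

\begin{lem}
\label{lem:fluct}
Let $\bar\sigma:=\E\,\sigma(\tau)$. Then $|\bar\sigma|^2>m-\frac12$. If
moreover $|\sigma(0)|^2=m$, then
$\ip{\sigma(0)}{\bar\sigma-\sigma(0)}\ge-\frac14$.
\end{lem}

\begin{proof}
Integration by parts gives $\E\,U'(\tau)=0$ and $\E[\tau U'(\tau)]=1$. By
\eqref{eq:U}, the first identity means that $\E|\sigma(\tau)|^2=m$.

The Brascamp--Lieb inequality \cite[Theorem~4.1]{bl} states that
$\Var f(\tau)\le\E[f'(\tau)^2/U''(\tau)]$ for bounded smooth $f$, when
$\tau$ has density proportional to $e^{-U}$ with $U''>0$. With
\eqref{eq:U}, it gives
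\[
m-|\bar\sigma|^2=\sum_i\Var\sigma_i(\tau)\le\E\,\frac{|\sigma'|^2}{U''}<\frac12 .
\]

Now suppose $|\sigma(0)|^2=m$, that is, $U'(0)=0$. For $\tau$ of either
sign, the Cauchy--Schwarz inequality and \eqref{eq:U} give
\[
|\sigma(\tau)-\sigma(0)|^2\le\tau\int_0^\tau|\sigma'|^2
\le\frac\tau2\int_0^\tau U''=\frac12\,\tau U'(\tau).
\]
The right side has expectation $\frac12$. Since
$\E|\sigma(\tau)|^2=|\sigma(0)|^2$, the left side has expectation
$-2\ip{\sigma(0)}{\bar\sigma-\sigma(0)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\Pi_+$ be the projector onto $\ker(\Id-X)$. Identify with $\R^n$ the
sum of the eigenspaces of $X$ for eigenvalues in $(0,1)$, so that
$X=\diag(x_1,\dots,x_n)$ there. Let $m=k-\Tr\Pi_+$. Then
$\sum_ix_i\le m-\frac12$, and in particular $m\ge1$. If $m\ge n$, the
projector onto the range of $X$ works, by Jensen's inequality. So assume
$m<n$.

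Suppose that $B$ can be chosen so that
\begin{equation}
\label{eq:dominate}
\bar\sigma_i\ge\sqrt{x_i}\qquad\text{for all }i.
\end{equation}
Take $\Pi=\Pi_++\Pi_E$. For $y\in\R^n$, let
\begin{equation}
\label{eq:w}
w(y):=\E\,h\big(\Pi_+g+\diag(y)\,g\big),
\end{equation}
where $\diag(y)$ is zero on the orthogonal complement of $\R^n$. The
function $w$ is convex and even in each coordinate, so it is nondecreasing
in each coordinate on $\R_+^n$. By Lemma~\ref{lem:mixture} and Jensen's
inequality,
\begin{equation}
\label{eq:jensen}
\E\,h(\Pi g)=\E\,w(\sigma(\tau))\ge w(\bar\sigma).
\end{equation}
By \eqref{eq:dominate}, this is at least
$w(\sqrt{x_1},\dots,\sqrt{x_n})=\E\,h(X^{1/2}g)$, as required.

It remains to obtain \eqref{eq:dominate}. Write $b_i=e^{\beta_i}$ with
$\beta\in[0,L]^n$, where $L$ is large. The vector $\bar\sigma$ is
continuous in $\beta$, by dominated convergence. Consider the map that adds
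$\bar\sigma_i-\sqrt{x_i}$ to each $\beta_i$ and clips the result to
$[0,L]$. By Brouwer's theorem it has a fixed point. At this point,
\[
\bar\sigma_i>\sqrt{x_i}\ \Rightarrow\ \beta_i=L,
\qquad
\bar\sigma_j<\sqrt{x_j}\ \Rightarrow\ \beta_j=0 .
\]
Lemma~\ref{lem:fluct} gives $|\bar\sigma|^2>\sum_ix_i$, so there is an
index $i$ of the first kind. Suppose there is also an index $j$ of the
second kind. We show that $L$ is then bounded in terms of $X$.

Let $\psi(t)=(1+e^t)^{-1/2}$ and
$\delta=\frac12\min_l\min(\sqrt{x_l},1-\sqrt{x_l})$. Choose
$M\ge\log(2n)$ with $\psi(M)\le\delta$ and $1-\psi(-M)\le\delta$. Neither
$\delta$ nor $M$ depends on $L$. The indices $i$ and $j$ give
$\E\,\psi(\tau+L)>2\delta$ and $\E[1-\psi(\tau)]>2\delta$. Hence
\[
\Pr(\tau\le M-L)\ge\delta,\qquad\Pr(\tau\ge-M)\ge\delta .
\]
For $\tau\ge M$ we have $|\sigma|^2\le\frac12$, so $U'\ge\frac14$. For
$\tau\le-L-M$ we have $|\sigma|^2\ge n-\frac12$, so $U'\le-\frac14$. The
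density $p$ of $\tau$ therefore satisfies
\[
\delta\le(2M+4)\max_{[-M,M]}p,
\qquad
\delta\le(2M+4)\max_{[-L-M,\,-L+M]}p .
\]
Since $p$ is log-concave, it is at least $\delta/(2M+4)$ on all of
$[M-L,-M]$. This is impossible when $L>2M+(2M+4)/\delta$. For such $L$,
the fixed point satisfies \eqref{eq:dominate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $K=K(X)$. For $Y\in\Fan_d$, apply \eqref{eq:exact} to $X$ and
$X+t(Y-X)$, and let $t\to0$. Since $X$ is a maximizer and $K(\cdot)$ is
continuous, $\Tr(K(Y-X))\le0$. So $X$ is self-consistent.

In an orthonormal eigenbasis of $K$, every $Y\in\Fan_d$ satisfies
\[
\sum_{i\le d}\lambda_i-\Tr(KY)
=\sum_{\lambda_i>\lambda_d}(\lambda_i-\lambda_d)(1-Y_{ii})
+\sum_{\lambda_i<\lambda_d}(\lambda_d-\lambda_i)\,Y_{ii}\ \ge0 .
\]
This vanishes for a projector onto top $d$ eigenfunctions, hence also for
$Y=X$. Let $H_>$ and $H_\ge$ be the sums of the eigenspaces of $K$ for
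eigenvalues $>\lambda_d$ and $\ge\lambda_d$. Since $0\preceq X\preceq\Id$,
we get
\begin{equation}
\label{eq:sandwich}
H_>\subset\ker(\Id-X)\subset\operatorname{range}X\subset H_\ge .
\end{equation}
Every subspace between $H_>$ and $H_\ge$ is spanned by a choice of top
eigenfunctions of $K$.

\emph{Part 1.} Here $\dim H_\ge=d=\Tr X$, so $X$ is the projector onto
$H_\ge$. Its gain is $W_d^\star\ge J_d^\star$, so equality holds.

\emph{Part 2.} Let $\xi\sim\Gau(0,X)$. Lemma~\ref{lem:hessian} and Gaussian
integration by parts give
\begin{equation}
\label{eq:Gamma}
\Gamma=\E\,\ip\xi{\nabla F(\xi)}=\frac{\Tr(KX)}{T(1-\gamma)}
=\frac{\lambda_1+\dots+\lambda_d}{T(1-\gamma)} .
\end{equation}
This proves the second inequality.

The first inequality is clear if $X$ is a projector. Otherwise, define
$\Pi_+$, $\R^n$ and $x_i$ as in the previous proof. Then
$m:=d-\Tr\Pi_+=\sum_ix_i$ satisfies $1\le m<n$. By \eqref{eq:sandwich}, the
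space $\R^n$ lies in the eigenspace of $K$ for $\lambda_d$.

Draw the subspace $E$ with $b_i=(1-x_i)/x_i$, and set $\Pi=\Pi_++\Pi_E$.
This is a projector onto top $d$ eigenfunctions of $K$. Our choice of $B$
gives $\sigma_i(0)=\sqrt{x_i}$, so $|\sigma(0)|^2=m$. Define $w$ by
\eqref{eq:w} with $h=F$, so that $w(\sigma(0))=W(X)$. If $e_i$ is the
$i$-th basis vector of $\R^n$ and $\xi=X^{1/2}g$, integration by parts
gives
\[
\partial_iw(\sigma(0))=\E\big[g_i\ip{e_i}{\nabla F(\xi)}\big]
=\sigma_i(0)\,\E\,\ip{e_i}{\nabla^2F(\xi)e_i}
=\frac{\lambda_d\,\sigma_i(0)}{T(1-\gamma)} .
\]
Inequality \eqref{eq:jensen} holds for every $B$. Combining it with the
convexity of $w$ and Lemma~\ref{lem:fluct},
\[
\E\,W(\Pi)\ge w(\bar\sigma)
\ge W(X)+\frac{\lambda_d\,\ip{\sigma(0)}{\bar\sigma-\sigma(0)}}{T(1-\gamma)}
\ge W_d^\star-\frac{\lambda_d}{4T(1-\gamma)} .
\]
Some realization of $\Pi$ does at least as well as this average.

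\emph{Part 3.} Apply Theorem~\ref{thm:convex} with $k=d+1$ and $h=F$. Some
realization of $\Pi$ satisfies $W(\Pi)\ge W(X)$. By \eqref{eq:sandwich},
its range is spanned by top eigenfunctions of $K$. If there are fewer than
$d+1$ of them, add the next ones, which cannot decrease $W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Let $W^0$ be the function $W$ at temperature $0$, and let $\omega$ be its
maximum over $\Fan_d$. By \eqref{eq:gain},
\[
F_0-\frac{T\log N}{1-\gamma}\le F_T\le F_0,
\qquad
\Gamma\le W^0(X_T)\le\omega .
\]
By \eqref{eq:Gamma}, the largest eigenvalue of $K(X_T)/T$ is at most
$(1-\gamma)\omega$. Theorem~\ref{thm:main} provides projectors $\Pi_T$ and
$\Pi_T'$ onto top $d$ and top $d+1$ eigenfunctions of $K(X_T)/T$, with
\[
W^0(\Pi_T)\ge\big(1-\tfrac1{4d}\big)\omega-O(T),
\qquad
W^0(\Pi'_T)\ge\omega-O(T).
\]
Take a sequence $T\to0$ along which $K(X_T)/T\to K_0$ and both projectors
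converge. A rank-$k$ projector $\Pi$ projects onto top eigenfunctions of an
operator $K$ exactly when $\Tr(K\Pi)$ is the sum of the $k$ largest
eigenvalues of $K$. This condition passes to the limit, and so do the two
inequalities, since $W^0$ is continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $K\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with
$\lambda_d>\lambda_{d+1}$, and let $\Pi_K$ be the projector onto its top
$d$ eigenfunctions. For any rank-$d$ projector $\Pi$, in an eigenbasis of
$K$,
\[
\sum_{i\le d}(1-\Pi_{ii})=\sum_{i>d}\Pi_{ii}=\tfrac12\norm{\Pi-\Pi_K}^2 .
\]
This gives the standard bounds (compare \cite{fantope})
\begin{equation}
\label{eq:curv}
\frac{\lambda_d-\lambda_{d+1}}2\norm{\Pi-\Pi_K}^2
\le\Tr\big(K(\Pi_K-\Pi)\big)\le\frac{\lambda_1}2\norm{\Pi-\Pi_K}^2 .
\end{equation}
Let $\theta>0$ be the gap of $\AK_{\pi_0}$ at rank $d$. Note that
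$F_T(r)=TF_1(r/T)$.

\emph{Part 1.} We have $K(X)=(1-\gamma)\E\,\nabla^2F_1(\xi/T)$ with
$\xi\sim\Gau(0,X)$. The fourth derivatives of $F_1$ are bounded, so
\eqref{eq:interp} shows that $X\mapsto K(X)$ is $O(1/T^2)$-Lipschitz. For
large $T$, every $K(X)$ with $X\in\Fan_d\cup\{0\}$ therefore has a gap at
least $\theta/2$. For two such operators, adding the two lower bounds
\eqref{eq:curv} gives
\[
\tfrac\theta2\norm{\Pi_K-\Pi_{K'}}^2\le\Tr\big((K-K')(\Pi_K-\Pi_{K'})\big).
\]
So the map $X\mapsto\Pi_{K(X)}$ is also $O(1/T^2)$-Lipschitz, and it has a
unique fixed point $\Pi_\star$ in $\Fan_d$. By Theorem~\ref{thm:main},
$\Pi_\star$ is the only maximizer of $W$ on $\Fan_d$. Since $\Pi_0$ is the
image of $X=0$, we have $\norm{\Pi_j-\Pi_\star}\le\sqrt d\,(C/T^2)^{j+1}$
for a constant $C$. Finally, by \eqref{eq:exact} and \eqref{eq:curv},
\begin{align*}
2T(1-\gamma)\big(W(\Pi_\star)-W(\Pi_j)\big)
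&=\Tr\big(K(\Pi_\star)(\Pi_\star-\Pi_j)\big)
+O\big(\norm{\Pi_j-\Pi_\star}^2/T^2\big)\\
&=O(1/T^{4j+4}).
\end{align*}

\emph{Part 2.} By \eqref{eq:gain} and Lemma~\ref{lem:hessian}, in any
reward model,
\begin{equation}
\label{eq:anyprior}
J(\phi)=\E\big[F(\Pi r)+\ip{\nabla F(\Pi r)}{r-\Pi r}\big].
\end{equation}
Write $(1-\gamma)F_1(r)=\frac12\ip r{\AK_{\pi_0}r}+R(r)$. By
Lemma~\ref{lem:hessian}, $\norm{\nabla^2R(r)}\le C\norm r$ for all $r$.
Using \eqref{eq:moment} and $\AK_{\pi_0}\one=0$, we get
\[
2T(1-\gamma)J(\phi)=c\Tr(\AK_{\pi_0}\Pi)
-c'\ip{\Pi\one}{\AK_{\pi_0}\Pi\one}+\mathcal E(\Pi),
\]
where
\[
\mathcal E(X):=2T^2\,\E\big[R(Xr/T)+\ip{\nabla R(Xr/T)}{(r-Xr)/T}\big].
\]
The derivative of $\mathcal E$ in a direction $Y$ is
$2\,\E\ip{\nabla^2R(Xr/T)\,Yr}{r-Xr}$. Since $\E\norm r^3<\infty$, the
function $\mathcal E$ is $O(1/T)$-Lipschitz on $\Fan_d$. The term in $c'$
is nonpositive, and it vanishes at $\Pi_0$ because $\Pi_0\one=0$. By
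\eqref{eq:curv}, uniformly in $\phi$,
\[
2T(1-\gamma)\big(J(\phi)-J(\phi^0)\big)
\le-\frac{c\theta}2\norm{\Pi-\Pi_0}^2+O(1/T)\norm{\Pi-\Pi_0}
\le O(1/T^2).\qedhere
\]
\end{proof}

We turn to the results on the threshold. Let
$D:=\max_\pi\norm{u_\pi-\one}$, so that $D^2=\max_\pi\norm{u_\pi}^2-1$.

\begin{lem}
\label{lem:D}
For every $T\ge0$,
\[
\frac D{\sqrt{2\pi}}-T\log N\le(1-\gamma)J_d^\star\le\sqrt d\,D .
\]
\end{lem}

\begin{proof}
The upper bound follows from $(1-\gamma)F(r)\le D\norm r$. For the lower
bound, let $\pi$ attain $D$, and include $u_\pi-\one$ in the span of the
features. Use $\pi$ when $\ip r{u_\pi-\one}>0$, and $\pi_0$ otherwise. By
\eqref{eq:gain} this rule achieves the bound. By
Section~\ref{sec:models}, SFs do at least as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
\emph{Part 1.} Fix a reward $r$, and set
\[
f:=A^{\pi_0}_r,\qquad
q(r):=\frac{\norm f^2}{2T(1-\gamma)},\qquad
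\ell(s):=T\log\E_{a\sim\pi_0(s)}e^{f(s,a)/T}.
\]
Since $f=r+\gamma PV^{\pi_0}_r-V^{\pi_0}_r$, telescoping gives
$G^\pi_r-G^{\pi_0}_r=G^\pi_f$ for all $\pi$. At each state, the maximum of
$\E_{\pi(s)}f-T\KL(\pi(s)\,\|\,\pi_0(s))$ is $\ell(s)$, attained by
$\pi'\propto\pi_0e^{f/T}$. Therefore
\begin{equation}
\label{eq:ell}
\E_{\mu_{\pi'}}\ell\le(1-\gamma)F(r)\le\E_{\mu_{\pi_f}}\ell .
\end{equation}
By Taylor's formula, $\ell(s)=\frac1T\int_0^1(1-t)\Var_t f(s,\cdot)\,dt$,
where $\Var_t$ is the variance under the law proportional to
$\pi_0e^{tf/T}$. So $0\le\ell\le\norm f_\infty^2/(2T)$. As
$\norm f_\infty^2\le N\norm f^2$, we always have $0\le F(r)\le Nq(r)$.

Let $\eta=\eps(1-\gamma)/40$, and suppose $\norm f_\infty\le\eta T$. The
tilted laws then have densities in $[e^{-2\eta},e^{2\eta}]$ with respect to
$\pi_0$. So $\ell(s)$ is within a factor $e^{\pm2\eta}$ of
$\E_{\pi_0(s)}f^2/(2T)$. The optimal regularized value function for $f$
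lies between $0$ and $\max\ell/(1-\gamma)\le\eta T$. By \eqref{eq:soft},
both $\pi'$ and $\pi_f$ are within a factor $e^{\pm3\eta}$ of $\pi_0$.
Under either policy $\pi$, the law of $s_t$ is within a factor
$e^{\pm3\eta t}$ of $\rho_S$. Since $|e^{\pm3\eta}-1|\le4\eta$, summing
over $t$ gives
\[
\frac1{1+\eps/10}\le\frac{1-\gamma}{1-\gamma e^{-3\eta}}
\le\frac{\mu_\pi}{\rho_S}
\le\frac{1-\gamma}{1-\gamma e^{3\eta}}\le\frac1{1-\eps/10}.
\]
With \eqref{eq:ell}, this proves $|F(r)-q(r)|\le\frac\eps4q(r)$ whenever
$\norm f_\infty\le\eta T$.

Next we bound $f$ in terms of $r$. Let $a=\norm{Q^{\pi_0}_r}$ and
$b=\norm{V^{\pi_0}_r}$, so that $\norm f^2=a^2-b^2$. By stationarity,
$\norm{PV^{\pi_0}_r}\le b$. Hence
\[
\norm r^2\ge(a-\gamma b)^2=(1-\gamma^2)(a^2-b^2)+(\gamma a-b)^2
\ge(1-\gamma)\norm f^2 .
\]
Now let $r\sim\Gau(0,\Pi)$ for a projector $\Pi$. Each value of $f$ is a
centered Gaussian with variance at most $N/(1-\gamma)$. By a union bound
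and the assumption on $T$,
\[
p:=\Pr(\norm f_\infty>\eta T)\le2Ne^{-\eta^2T^2(1-\gamma)/(2N)}
\le\frac{\eps^2}{48N^2}.
\]
A nonnegative quadratic form of a centered Gaussian vector satisfies
$\E q^2\le3(\E q)^2$. By the Cauchy--Schwarz inequality,
\[
|W(\Pi)-\E q|\le\big(\tfrac\eps4+N\sqrt{3p}\big)\,\E q\le\tfrac\eps2\,\E q .
\]
The reference features maximize
$\E q=\Tr(\AK_{\pi_0}\Pi)/(2T(1-\gamma))$. Thus
$J(\phi^0)\ge\frac{1-\eps/2}{1+\eps/2}J_d^\star\ge(1-\eps)J_d^\star$.

\emph{Part 2.} Take $\#S=d+1$ and $A=S\times\{1,\dots,k\}$, where the
action $(s',j)$ leads to $s'$. Let $\pi_0$ be uniform. Then $\rho$ is
uniform and $N=(d+1)^2k$.

Decompose a reward orthogonally as $r=r_0+f(s)+h(s,s',j)$, where $r_0$ is
constant, $f$ has mean zero, and $h$ has mean zero at each $s$. Then
$V^{\pi_0}_r$ equals $f$ plus a constant, so
$A^{\pi_0}_r=h+\gamma f(s')$. Hence
\[
\norm{A^{\pi_0}_r}\le\norm h+\gamma\norm f\le\sqrt{1+\gamma^2}\,\norm r,
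\]
with equality throughout exactly when $r=f(s)+f(s')/\gamma$. These rewards
form a space of dimension $d$, which is therefore the span of $\phi^0$.
They are centered and do not depend on $j$, so
$(1-\gamma)F(r)\le\norm r_\infty\le(d+1)\norm r$. Thus
$(1-\gamma)J(\phi^0)\le(d+1)\sqrt d$.

On the other hand, a deterministic policy uses only $d+1$ state-actions, so
$D^2\ge N/(d+1)-1$. Lemma~\ref{lem:D} gives the claim for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from Label Cover. An instance is a biregular bipartite graph on
$\mathsf L\sqcup\mathsf R$, with a map $p_e\colon\Sigma\to\Lambda$ for each
edge $e$. Vertices of $\mathsf L$ receive labels in $\Sigma$, and vertices
of $\mathsf R$ receive labels in $\Lambda$. An edge $e$ is satisfied if
$p_e$ sends its left label to its right label. For every $\delta>0$, there
are finite alphabets $\Sigma,\Lambda$ for which it is NP-hard to
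distinguish instances where all edges can be satisfied from instances where
at most a fraction $\delta$ can \cite{pcp,raz}. We take $\delta\le\frac12$
and add unused labels so that $q:=\#\Lambda\ge1/\delta$. The environment
below turns the collision probability of projected labels, a quantity
studied in \cite{ds}, into the norm of $u_\pi$.

\emph{The environment.} Let $S=\mathsf L\sqcup(\mathsf R\times\Lambda)$.
Let $\nu$ spread a mass $\frac12$ uniformly on each of the two parts. The
action set contains $\Sigma$ and has size $k\ge q\,\#\Sigma$, and $\pi_0$
is uniform. An action $a\in\Sigma$ at $x\in\mathsf L$ picks a uniform edge
$e=(x,y)$ at $x$ and leads to $(y,p_e(a))$. Every other state-action leads
to a state drawn from $\nu$. In particular, $\pi_0$ is ergodic.

Given a policy $\pi$, draw a uniform edge $e$, and draw $a$ from $\pi$ at
its left end. Let $\omega_\pi(y,b)$ be the probability that the right end
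is $y$, that $a\in\Sigma$, and that $p_e(a)=b$. Extend $\omega_\pi$ by zero
on $\mathsf L$, and let $|\omega_\pi|$ be its total mass. One step of $\pi$
sends a state distribution $\mu$ that is constant on $\mathsf L$ to
\[
\mu(\mathsf L)\,\omega_\pi+\big(1-\mu(\mathsf L)|\omega_\pi|\big)\nu .
\]
The set $\mathsf L$ is entered only through $\nu$. So $\rho_S$ and all
$\mu_\pi$ are constant on $\mathsf L$, and $\rho_S(\mathsf L)\le\frac12$.
Also $\omega_{\pi_0}\le2\nu$. It follows that
\[
\tfrac12\nu\le\rho_S\le2\nu,
\qquad
c\,\omega_\pi\le\mu_\pi\le2\nu+\omega_\pi,
\qquad c:=\tfrac14\gamma(1-\gamma).
\]
Moreover $\norm{u_\pi}^2\le k\sum_s\mu_\pi(s)^2/\rho_S(s)$, with equality
for deterministic policies.

\emph{The two cases.} Suppose all edges can be satisfied, and let $\pi$ be
a deterministic policy that plays the satisfying labels. Then $\omega_\pi$
equals $1/\#\mathsf R$ on $\#\mathsf R$ states, at which
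$\rho_S\le1/(q\,\#\mathsf R)$. So $D^2\ge c^2kq-1$.

Suppose instead that at most a fraction $\delta$ can be satisfied, and let
$\pi$ be any policy. Label $\mathsf L$ at random according to $\pi$
(arbitrarily when $a\notin\Sigma$), and label $y\in\mathsf R$ by a
maximizer of $\omega_\pi(y,\cdot)$. This shows
$\sum_y\max_b\omega_\pi(y,b)\le\delta$. Since
$\sum_b\omega_\pi(y,b)\le1/\#\mathsf R$, we get
$\sum_s\omega_\pi^2/\nu\le2q\delta$. Therefore
\[
\norm{u_\pi}^2\le2k\sum_s\frac{(2\nu+\omega_\pi)^2}{\nu}
\le k(16+8q\delta),
\qquad\text{so}\qquad D^2\le24\,\delta kq .
\]

\emph{Conclusion.} Choose $k\ge(\#S)^{1/\eps}$, larger than a suitable
constant and polynomial in the size of the instance. Then
$N\le4k\,\#S\le4k^{1+\eps}$, so $T\log N=o(\sqrt k)$. In the satisfiable
case, Lemma~\ref{lem:D} gives $(1-\gamma)J_d^\star\ge\frac c3\sqrt{kq}$.

Run the supposed algorithm, orthogonalize its features, and set
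\[
D_\phi:=\max_{i\le d}\max_\pi\frac{|\ip{\phi_i}{u_\pi-\one}|}{\norm{\phi_i}} .
\]
The number $D_\phi^2$ is computed in polynomial time, by solving $2d$
ordinary Markov decision problems with linear programming. We have
$(1-\gamma)J(\phi)/d\le D_\phi\le D$. So
$D_\phi\ge\frac{\alpha c}{3d}\sqrt{kq}$ in the first case, and
$D_\phi\le\sqrt{24\delta kq}$ in the second. For a small enough constant
$\delta$, this distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
With one state, $(1-\gamma)F(r)=T\log\E_\rho e^{r/T}-\E_\rho r$. Let $\phi$
have norm $1$, and let $\kappa_4(\phi)$ be its fourth cumulant under
$\rho$. Expanding \eqref{eq:anyprior} gives, uniformly in $\phi$,
\begin{align*}
(1-\gamma)J(\phi)&=\frac{\Var_\rho\phi}{2T}+\frac{\kappa_4(\phi)}{8T^3}
+O(1/T^5)&&\text{(Gaussian)},\\
(1-\gamma)J(\phi)&=\frac{\Var_\rho\phi}{2T}+\frac{b(\phi)}{T^2}
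+O(1/T^3)&&\text{(goal-reaching)},
\end{align*}
where $b$ is continuous. For a goal $x$ we have $\Pi r=z\phi$ with
$z=\phi(x)$. If $\phi$ is centered, this goal contributes
$\frac12z^2(z^2-1)-\frac13z^3\,\E_\rho\phi^3$ to the coefficient of
$1/T^2$. So for centered $\phi$,
\[
b(\phi)=\tfrac12(\E_\rho\phi^4-1)-\tfrac13(\E_\rho\phi^3)^2 .
\]
In each model, every limit point of optimal features as $T\to\infty$ is
centered, and maximizes the second coefficient among centered features.

Identify the actions with $(a,a')\in\{\pm1\}^2$. A centered feature is
$\phi=t_1a+t_2a'+t_3aa'$ with $\sum_it_i^2=1$, and
\[
\E_\rho\phi^3=6t_1t_2t_3,
\qquad
\E_\rho\phi^4=1+4(t_1^2t_2^2+t_1^2t_3^2+t_2^2t_3^2).
\]
The fourth cumulant is maximal exactly when all $t_i^2=\frac13$, and there
$b=\frac29$. But $b=\frac12$ at $t=(1,1,0)/\sqrt2$. So the two sets of
limit points are disjoint, and the claim follows by compactness.
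\end{proof}

\end{document}
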